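# The Robust Spark Threshold for Stable Adaptive Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy methods make variable selection feasible in high dimensions, but their guarantees ask more of the design than exhaustive search does. Stable adaptive model selection is known to be consistent for a bounded number of strong signals, under several conditions on population solution paths. In this paper, we give a graded version of the method whose only design condition concerns the robust spark $\kappa_c$. It is consistent for any model size $s$ once $\kappa_c\ge\rho s+2$ with $\rho>1/c^2$. When $\log s=o(\log p)$, it suffices that the smallest signal exceed
$$\frac{\rho-1}{\rho c^2-1}\,\sigma\sqrt{\frac{2\log p}{n}}$$
by any fixed factor larger than one. For $\rho\ge2$, we prove that a polynomial time method improving either constant would solve negatively spiked sparse principal component analysis in a regime conjectured to be intractable.

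**Keywords:** Computational barrier; Greedy algorithm; High dimension; Model selection; Robust spark; Threshold

## 1 Introduction

A model selection procedure for high dimensional data should be fast, detect weak signals, and tolerate correlated predictors. Fu and Fan (2014) pursue these aims with stable adaptive model selection (SAMS), which alternates thresholded least angle regression (LARS) with thresholded ordinary least squares (OLS). Their Theorem 2 and Corollary 1 show that SAMS recruits true variables one after another, and hence is consistent when the true model size $s$ is bounded. They assume Gaussian errors and signals of larger order than $\sqrt{s(\log p)/n}$. Besides a bound on the robust spark $\kappa_c$, they impose four conditions on population Lasso paths and collinearity, each for every proper subset of the true model. It is natural to ask what the robust spark alone can deliver.

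Several procedures reach signals of order $\sigma\sqrt{(\log p)/n}$, up to factors depending on the design. Zhang (2008) does so with a forward-backward algorithm and a robust spark of order $s/c^4$. Zhang (2010) uses the minimax concave penalty and bounds the sparse eigenvalues from both sides. Loh and Wainwright (2017) and Feng and Zhang (2019) treat concave penalties under restricted strong convexity or restricted eigenvalue conditions. Such conditions can be derived from the robust spark by the transfer arguments of Oliveira (2016) and Lecué and Mendelson (2017), but that route needs $\kappa_c>4(1-c^2)s/c^2$. Exact constants for the signal are known under additional structure. Jin et al. (2014) obtain them for sparse Gram matrices, and Ndaoud (2020) for designs with vanishing restricted isometry constant.

Some price for fast computation appears unavoidable. Zhang et al. (2014) and Gao and Aragam (2025) show, under complexity assumptions, that efficient methods must depend on a restricted eigenvalue. Kelner et al. (2024) and Buhai et al. (2024) derive barriers for regression from negatively spiked sparse principal component analysis. Lin et al. (2026) give a conditional proof that the exponent of the condition number in sparse least squares cannot be improved. These results concern orders of magnitude rather than the location of the boundary.

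We locate the boundary in terms of the robust spark. A modification of SAMS, which we call graded SAMS, is consistent on every design whose robust spark exceeds $s/c^2$ by a fixed factor. Compared with Fu and Fan (2014), this removes their four additional conditions, the bound on $s$, the Gaussian assumption, and the factor $\sqrt s$ in the signal. Compared with the transfer route, the required spark is two to four times smaller when $c^2\le1/2$. We also obtain an explicit trade-off between spark and signal, and match it by a reduction. To our knowledge, neither side of this trade-off was known.

The ingredients of the method have a history. The criterion that it decreases is that of Zhang (2010). Warm starts for such criteria appear in Mazumder et al. (2011), Wang et al. (2014) and Zhao et al. (2018), the last with greedy coordinate selection. Liu and Barber (2020) show, under two-sided eigenvalue bounds, the value of rules lying between hard and soft thresholding. Our contribution is the sharp analysis and its converse.

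Three qualifications should be stated. The algorithm is modified, and Proposition 1 shows that it has to be. Noise variables may enter temporarily, so our guarantee concerns the final model. The converse is a reduction, and it implies impossibility only under Conjecture 1.

Section 2 describes the algorithm. Section 3 gives its theoretical properties, and Section 4 the converse. Proofs are collected in the appendix.

## 2 Graded Stable Adaptive Model Selection

We work with the model
$$\mathbf y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon,$$
where $\mathbf X$ is a fixed $n\times p$ matrix whose columns $\mathbf x_j$ have norm $\sqrt n$. Let $\mathcal S_0=\operatorname{supp}(\boldsymbol\beta_0)$ and $s=|\mathcal S_0|\ge1$, and write
$$\beta_{\min}=\min_{j\in\mathcal S_0}|\beta_{0j}|,\qquad \mathbf G=n^{-1}\mathbf X^T\mathbf X,\qquad \lambda_0=\sigma\sqrt{2(\log p)/n},$$
where $\sigma$ is the noise level. The oracle estimator $\boldsymbol\beta^*$ is the OLS fit on $\mathcal S_0$, padded with zeros.

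### 2.1 The algorithm and an overview

For a coefficient vector $\mathbf b$, the residual correlations are $\mathbf z(\mathbf b)=n^{-1}\mathbf X^T(\mathbf y-\mathbf X\mathbf b)$. LARS keeps the correlations of its variables equal in magnitude, whereas OLS makes them zero. SAMS switches a variable from the first rule to the second when its coefficient reaches the threshold $\tau$, and discards the other LARS coefficients. We make the switch gradual, keep those coefficients, and lower a working threshold $t$ to $\tau$.

Fix $c\in(0,1)$ and an accuracy $\eta\in(0,1/4)$, and set
$$\gamma=(1-\eta)c^2,\qquad \zeta=\eta^2/10 .$$
At level $t$, the active set is $\mathcal A=\{j:|b_j|\ge t\}$. The target correlation of variable $j$ is
$$g_j=\begin{cases}\gamma(t-|b_j|)_+\operatorname{sgn}(b_j),& b_j\neq0,\\ \text{the point of }[-\gamma t,\gamma t]\text{ nearest to }z_j,& b_j=0,\end{cases}$$
and its imbalance is $e_j=z_j-g_j$. We call $\mathbf b$ *balanced* if $\|\mathbf e\|_\infty\le\zeta\gamma t$. These quantities are recomputed whenever $\mathbf b$ or $t$ changes.

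**Graded SAMS Algorithm**

0. Set $\mathbf b=\mathbf 0$ and $t=t_0=\max\{\tau,\|\mathbf z(\mathbf 0)\|_\infty/\gamma\}$.

1. Thresholded forward step. While $\mathbf b$ is not balanced:

   (a) Choose $j$ with the largest $|e_j|$.

   (b) If $b_j(b_j+e_j)<0$, set $b_j=0$ (a truncated move). Otherwise add $e_j$ to $b_j$ (a full move).

   (c) If $j$ has just become active, go to step 2.

2. Thresholded OLS. Regress the residual on $\mathbf X_{\mathcal A}$, taking any least squares solution, and add the result to $\mathbf b_{\mathcal A}$. Variables that fall below $t$ leave $\mathcal A$.

3. If $\mathbf b$ is not balanced, return to step 1.

4. If $t>\tau$, replace $t$ by $\max\{\tau,(1-\zeta)t\}$ and return to step 1.

5. Output $\widehat{\boldsymbol\beta}=\mathbf b$ and $\mathcal A$.

### 2.2 An example showing why grading is needed

Let $n=p>s=3m$, let $\mathbf u_1,\dots,\mathbf u_p$ be orthonormal, and put $\omega=(1-c^2)/\sqrt s$. Take $\mathbf x_j=\sqrt n\,\mathbf u_j$ for $j<p$, and
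$$\mathbf x_p=\sqrt n\Big(\omega\sum_{j\le m}\mathbf u_j-\omega\sum_{m<j\le s}\mathbf u_j+\sqrt{1-s\omega^2}\,\mathbf u_p\Big).$$
Then $\mathbf G-I_p$ has operator norm $1-c^2$, so all singular values of $n^{-1/2}\mathbf X$ are at least $c$. Let $\beta_{0j}=2a$ for $j\le m$, let $\beta_{0j}=a$ for $m<j\le s$, and let the remaining coefficients vanish.

The noise variable $\mathbf x_p$ is orthogonal to $\mathbf X\boldsymbol\beta_0$. Once the first $m$ coefficients start to grow, however, its residual correlation grows about $\sqrt s$ times faster, and it reaches the threshold first. The original SAMS then discards the other coefficients, fits $\mathbf x_p$ alone, finds it negligible, and stops. Graded SAMS retains the progress made on the true variables.

### 2.3 Choosing the threshold

The algorithm does not use $s$ or $\beta_{\min}$. The results below show that it returns the same estimator for all $\tau$ in a window running roughly from $\lambda_0/c^2$ to $\beta_{\min}$. A smaller $\eta$ brings the guarantee closer to the boundary at the cost of more moves.

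## 3 Theoretical properties

We use the following notion from Fan and Lv (2013).

**Definition 1.** *The robust spark $\kappa_c$ is the least number of nonzero entries in a vector $\mathbf h$ with $\mathbf h^T\mathbf G\mathbf h<c^2\|\mathbf h\|_2^2$. If there is no such vector, $\kappa_c=\infty$.*

**Condition 1.** *The design satisfies $\kappa_c>s/c^2+2$.*

This condition ensures the positivity of
$$\phi=c^2-\frac{(1-c^2)s}{\kappa_c-s-2},$$
which acts as an effective smallest eigenvalue. No upper bound on sparse eigenvalues is assumed.

**Condition 2.** *For all $\mathbf u\in\mathbf R^n$, $E\exp(\mathbf u^T\boldsymbol\varepsilon)\le\exp(\sigma^2\|\mathbf u\|_2^2/2)$.*

We first show that the factor $\sqrt s$ in the earlier signal condition belongs to the original algorithm, and not merely to its analysis. Like Fu and Fan (2014, Section 3), we take its inner path to be the Lasso path.

**Proposition 1.** *In the example of Section 2.2, let $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2I_n)$, $s\to\infty$, $\log s=o(\log p)$ and $\lambda_0\le a=o(\sqrt s\,\lambda_0)$. With probability tending to one, the original SAMS returns the empty model for every $\tau\in[\lambda_0,a]$.*

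For graded SAMS, the core of the theory is deterministic.

**Proposition 2.** *Assume Condition 1 and $0<\eta<\phi/(4c^2)$. Let $a_*=\min_{j\in\mathcal S_0}|\beta_j^*|$, and suppose that $\lambda\ge\|\mathbf z(\boldsymbol\beta^*)\|_\infty$ and $\tau>0$ satisfy*
$$\lambda\le(\phi-4\eta c^2)a_*,\qquad \frac{\lambda}{(1-\eta)^2c^2}\le\tau\le(1-\eta)a_* . \tag{1}$$
*Then graded SAMS returns $\widehat{\boldsymbol\beta}=\boldsymbol\beta^*$ and $\mathcal A=\mathcal S_0$. It performs at most $Cs\,c^{-2}\eta^{-7}\{1+\log(t_0/\tau)\}$ moves and OLS fits, where $C$ is an absolute constant.*

Our main result follows by controlling the noise. For $\alpha\in(0,1)$, put
$$\lambda_\alpha=\sigma\sqrt{\frac{2\log(2p/\alpha)}{n}},\qquad \delta_\alpha=\frac{\sigma}{c}\sqrt{\frac{2\log(2s/\alpha)}{n}} .$$

**Theorem 1.** *Assume Conditions 1 and 2 and $0<\eta<\phi/(4c^2)$. If*
$$\tau\ge\frac{\lambda_\alpha}{(1-\eta)^2c^2},\qquad \beta_{\min}\ge\delta_\alpha+\max\Big\{\frac{\tau}{1-\eta},\ \frac{\lambda_\alpha}{\phi-4\eta c^2}\Big\},$$
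*then with probability at least $1-2\alpha$, graded SAMS selects exactly $\mathcal S_0$ and returns the oracle estimator, within the number of steps given in Proposition 2.*

To display the trade-off, define for $\rho>1$
$$M^*(\rho,c)=\begin{cases}(\rho-1)/(\rho c^2-1),&\rho c^2>1,\\ \infty,&\rho c^2\le1.\end{cases}$$
Note that $M^*>1/c^2$. For given $n,p,s$, let $\mathcal C(\rho,c,M)$ consist of all pairs $(\mathbf X,\boldsymbol\beta_0)$ with $\kappa_c\ge\rho s+2$ and $\beta_{\min}\ge M\lambda_0$.

**Corollary 1.** *Assume Condition 2. Fix $\rho>1/c^2$, $M>M^*(\rho,c)$ and a ratio $\tau/\lambda_0\in(1/c^2,M)$. There are constants $\eta$ and $k_0$ such that graded SAMS is model selection consistent, uniformly over $\mathcal C(\rho,c,M)$, whenever $p\to\infty$ and $p\ge s^{k_0}$.*

The restriction on $s$ affects only the constant. Letting $\alpha\to0$ slowly in Theorem 1 and taking $\tau=M^*\lambda_0$ shows that any $M>M^*+1/c$ suffices for all $s$. This bound is less than $2M^*$.

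For instance, let $c^2=1/4$. The transfer route needs $\kappa_c>12s$, whereas Corollary 1 applies for every $\rho>4$. The signal boundary is $7\lambda_0$ at $\rho=8$ and $5\lambda_0$ at $\rho=16$, and it decreases to $4\lambda_0$ as $\rho\to\infty$.

## 4 Optimality of the conditions

Any obstacle at $M^*$ must be computational. To see this, suppose that $\kappa_c>2s$, and consider a fit on $s$ variables that omits $k\ge1$ true ones. Let $v$ be the norm of its coefficients outside $\mathcal S_0$. In the notation of Proposition 2, its mean squared residual exceeds that of $\boldsymbol\beta^*$ by at least
$$c^2(ka_*^2+v^2)-2\lambda\sqrt k\,v\ge k(c^2a_*^2-\lambda^2/c^2).$$
Exhaustive search therefore succeeds as soon as $a_*>\lambda/c^2$.

We compare model selection with the following testing problem. Let $d=s^3$ and $N=\lceil s^{3/2}\rceil$. We observe $2N$ independent centered Gaussian vectors in $\mathbf R^d$, and must decide whether their covariance is
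$$I_d\qquad\text{or}\qquad I_d-\theta s^{-1}\mathbf 1_S\mathbf 1_S^T, \tag{2}$$
where $S$ is an unknown, uniformly random set of $s$ coordinates. As usual for such problems, algorithms may use real arithmetic and draw Gaussian variables.

**Conjecture 1.** *For each fixed $\theta\in(0,1)$, no randomized polynomial time test for (2) has both error probabilities tending to zero as $s\to\infty$.*

This is a version of the conjecture that negatively spiked sparse principal component analysis needs about $s^2$ observations in polynomial time. See Brennan and Bresler (2020), Kelner et al. (2024) and Buhai et al. (2024) for related formulations. Appendix B verifies the usual low-degree evidence for exactly this version.

**Theorem 2.** *Fix $c\in(0,1)$, $\rho\ge2$ and $0<M<M^*(\rho,c)$. There are $\theta\in(0,1)$ and $k_0$ with the following property. Let $p=s^k$ for a fixed integer $k\ge k_0$, let $n=N+1$, and let $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2I_n)$. Any polynomial time selector that is consistent uniformly over $\mathcal C(\rho,c,M)$ as $s\to\infty$ yields a polynomial time test for (2) with vanishing errors. This holds even if the selector knows $s,\sigma,\rho,c$ and $M$.*

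Under Conjecture 1, Corollary 1 and Theorem 2 identify $M^*(\rho,c)$ as the exact boundary of tractable model selection, for $\rho\ge2$ and in the limit of small $\log s/\log p$. In particular, when $2\le\rho\le1/c^2$, no constant multiple of $\lambda_0$ is enough.

## A Proofs of main results

### A.1 Proof of Proposition 1

Write $\mathbf z=\mathbf z(\mathbf 0)$. By Gaussian tail bounds, with probability tending to one, we have $z_j=\beta_{0j}+o(\lambda_0)$ uniformly in $j\le s$, $|z_j|\le\lambda_0$ for $s<j<p$, and $z_p=o(\lambda_0)$. We argue on this event. All estimates are uniform in $\tau\in[\lambda_0,a]$.

Suppose that the Lasso solution $\mathbf b$ at some penalty level $\ell$ has $\|\mathbf b\|_\infty=\max_{j<p}|b_j|=\tau$. For $j<p$, the KKT conditions say that $b_j$ is the soft thresholding of $z_j-G_{jp}b_p$ at $\ell$. Since $|G_{jp}b_p|\le\omega\tau=o(\tau)$,
$$b_j=(\beta_{0j}-\ell)_++o(\tau)\quad(j\le s),\qquad |b_j|\le(a-\ell)_+\quad(s<j<p).$$
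The largest of these equals $\tau$, so $\ell=2a-\tau+o(\tau)$. As $\tau\le a$, it follows that $b_j=\tau+o(\tau)$ for $j\le m$ and $b_j=o(\tau)$ for $m<j\le s$. The residual correlation of $\mathbf x_p$ therefore has magnitude at least $\omega m\tau\{1-o(1)\}-2\tau$. This is of order $\sqrt s\,\tau$ and eventually exceeds $2a\ge\ell$, which contradicts the KKT conditions.

Hence only variable $p$ can be the first to reach $\tau$. Its OLS coefficient is $z_p=o(\tau)$, so it is dropped and SAMS stops. ∎

### A.2 Proof of Proposition 2

The idea is to place a barrier around the true model, measured by the $L_1$-norm of the noise coefficients. We show that the algorithm never has a large enough criterion value to cross it. Throughout, write
$$\mathbf h=\mathbf b-\boldsymbol\beta^*,\qquad Z=\|\mathbf h_{\mathcal S_0^c}\|_1,\qquad a_j=|\beta_j^*|,\qquad q=\max\Big\{\frac{1-c^2}{\kappa_c-s-2},\ \frac{\eta c^2}{s}\Big\}.$$
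Since $\phi>4\eta c^2$,
$$sq\le c^2-\phi+\eta c^2\le\gamma. \tag{3}$$

**Step 1: a consequence of the robust spark.** We claim that for every $\mathbf h$,
$$\mathbf h^T\mathbf G\mathbf h\ge c^2\|\mathbf h\|_2^2-qZ^2. \tag{4}$$
We use Maurey's sampling method as in Oliveira (2016), but sample only outside a fixed set, as in Rudelson and Zhou (2013) and Cai and Zhang (2014).

The claim is clear if $Z=0$ or $\kappa_c=\infty$. Otherwise let $m=\kappa_c-s-1\ge2$ and $\mathbf Q=\mathbf G-c^2I_p$, and let $\mathbf w$ be $\mathbf h$ with its entries in $\mathcal S_0$ set to zero. Draw $m$ independent vectors, each equal to $Z\operatorname{sgn}(w_j)$ times the $j$th coordinate vector with probability $|w_j|/Z$. Let $\bar{\mathbf w}$ be their average.

For $\mathbf v$ supported in $\mathcal S_0$, the vector $\mathbf v+\bar{\mathbf w}$ has fewer than $\kappa_c$ nonzero entries. Since $Q_{jj}=1-c^2$,
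$$0\le E(\mathbf v+\bar{\mathbf w})^T\mathbf Q(\mathbf v+\bar{\mathbf w})=(\mathbf v+\mathbf w)^T\mathbf Q(\mathbf v+\mathbf w)+\frac{(1-c^2)Z^2-\mathbf w^T\mathbf Q\mathbf w}{m}.$$
Taking $\mathbf v=\mathbf 0$ gives $-\mathbf w^T\mathbf Q\mathbf w\le(1-c^2)Z^2/(m-1)$. Taking $\mathbf v=\mathbf h-\mathbf w$ then gives $\mathbf h^T\mathbf Q\mathbf h\ge-(1-c^2)Z^2/(m-1)$, which proves (4).

**Step 2: two bounds on the criterion.** Let $\pi_t(u)=\gamma\int_0^{|u|}(t-x)_+\,dx$ be the minimax concave penalty, and define
$$F_t(\mathbf b)=\frac{\|\mathbf y-\mathbf X\mathbf b\|_2^2}{2n}+\sum_j\pi_t(b_j),\qquad D_t(\mathbf b)=F_t(\mathbf b)-F_t(\boldsymbol\beta^*),$$
$$\mu_t=\gamma t-\lambda,\qquad B_t=\gamma\sum_{j\in\mathcal S_0}a_j(t-a_j)_+ .$$
The squared error part of $D_t(\mathbf b)$ is $-\mathbf h^T\mathbf z(\boldsymbol\beta^*)+\mathbf h^T\mathbf G\mathbf h/2$. Its first term is at least $-\lambda Z$, because $\mathbf z(\boldsymbol\beta^*)$ vanishes on $\mathcal S_0$. For $j\notin\mathcal S_0$, we have $\pi_t(b_j)\ge\gamma t|h_j|-\gamma h_j^2/2$. For $j\in\mathcal S_0$, since $\pi_t'$ is $\gamma$-Lipschitz on $(0,\infty)$,
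$$\pi_t(b_j)-\pi_t(\beta_j^*)\ge\gamma(t-a_j)_+(|b_j|-a_j)-\gamma h_j^2/2\ge-\gamma a_j(t-a_j)_+-\gamma h_j^2/2.$$
Summing and using (4), we obtain
$$D_t(\mathbf b)\ge\mu_tZ-\tfrac12qZ^2-B_t+\tfrac12\eta c^2\|\mathbf h\|_2^2. \tag{5}$$

Next, $\pi_t(u)+\gamma u^2/2$ is convex and has subgradient $g_j+\gamma b_j$ at $b_j$. Hence $\pi_t(\beta_j^*)-\pi_t(b_j)\ge-g_jh_j-\gamma h_j^2/2$. The squared error part of $-D_t(\mathbf b)$ is $\mathbf h^T\mathbf z(\mathbf b)+\mathbf h^T\mathbf G\mathbf h/2$. Using (4) again,
$$D_t(\mathbf b)\le\tfrac12qZ^2+\sum_j|e_jh_j|-\tfrac12\eta c^2\|\mathbf h\|_2^2. \tag{6}$$

**Step 3: the barrier.** Let $t\ge\tau$. By (1), $\mu_t\ge\eta\gamma t$. By (3),
$$(1-\eta)\gamma-\frac{sq}{1-\eta}\ge(1-2\eta)c^2-sq-\eta c^2\ge\phi-4\eta c^2 .$$
So for each $j\in\mathcal S_0$, the first inequality in (1) yields
$$\mu_t-\eta\gamma t=(1-\eta)\gamma t-\lambda\ge(1-\eta)\gamma(t-a_j)+\frac{sq\,a_j}{1-\eta}.$$
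The arithmetic-geometric mean inequality now gives $(\mu_t-\eta\gamma t)^2\ge4sq\gamma a_j(t-a_j)_+$, the case $a_j>t$ being trivial. Averaging over $j$,
$$4qB_t\le(\mu_t-\eta\gamma t)^2\le\mu_t^2-\eta^2\gamma^2t^2. \tag{7}$$
Together with (5), this shows that
$$Z=\frac{\mu_t}{2q}\quad\Longrightarrow\quad D_t(\mathbf b)\ge H_t:=\frac{\mu_t^2}{8q}+\frac{\eta^2\gamma^2t^2}{4q}. \tag{8}$$
Call $(\mathbf b,t)$ *safe* if $Z<\mu_t/(2q)$ and $D_t(\mathbf b)<H_t$. By (8), a continuous path of pairs that starts safe, and along which $D_t<H_t$, remains safe.

**Step 4: the algorithm stays safe.** A move passes through the values $b_j+ue_j$, with $u$ running from $0$ to at most $1$, and does not cross zero. Since $\pi_t$ is concave on each half-line, the change in $F_t$ is at most
$$-ue_jz_j+u^2e_j^2/2+ue_jg_j=-(u-u^2/2)e_j^2\le0 .$$
Along the segment of an OLS update the squared error does not increase, and the penalties on $\mathcal A$ start at their maximum. Thus steps 1 and 2 of the algorithm preserve safety.

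Now suppose that $\mathbf b$ is balanced at level $t$ and $Z<\mu_t/(2q)$. Put $\Gamma=\gamma^2t^2/q$. Insert $\sum_j|e_jh_j|\le\zeta\gamma t(Z+\sqrt s\|\mathbf h\|_2)$ into (6) and maximize over $\|\mathbf h\|_2$. Using $\mu_t\le\gamma t$ and (3), we get
$$D_t(\mathbf b)\le\frac{\mu_t^2}{8q}+\Big(\frac\zeta2+\frac{\zeta^2}{2\eta}\Big)\Gamma\le\frac{\mu_t^2}{8q}+0.52\,\zeta\Gamma .$$
Let $\max\{\tau,(1-\zeta)t\}\le t'\le t$. Since $0\le\pi_t-\pi_{t'}\le\gamma t(t-t')$ and $\boldsymbol\beta^*$ has $s$ nonzero entries,
$$D_{t'}(\mathbf b)\le D_t(\mathbf b)+s\zeta\gamma t^2\le D_t(\mathbf b)+\zeta\Gamma .$$
Also $(\mu_t^2-\mu_{t'}^2)/(8q)\le\zeta\Gamma/4$. Therefore
$$D_{t'}(\mathbf b)\le\frac{\mu_{t'}^2}{8q}+0.18\,\eta^2\Gamma<H_{t'}, \tag{9}$$
because $(1-\zeta)^2/4>0.24$. So lowering the level preserves safety as well.

The initial vector $\mathbf 0$ is balanced at $t_0$ and has $Z=0$. By (9) with $t'=t_0$, it is safe. Hence every state of the algorithm is safe.

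**Step 5: the number of steps.** At a safe state, (5) gives $-B_t\le D_t<H_t$, and (7) gives $H_t+B_t\le3\gamma^2t^2/(8q)$. A full move lowers $F_t$ by at least $\zeta^2\gamma^2t^2/2$. Each level therefore has at most $1/(\zeta^2q)\le100s/(\eta^5c^2)$ full moves.

A truncated move reduces $\|\mathbf b\|_0$, and only a full move can increase it, by one. So there are no more truncated moves than full moves in total. There are at most $2+\zeta^{-1}\log(t_0/\tau)$ levels, and every OLS fit after the first at a level is preceded by a new move. The stated bound follows.

**Step 6: exact recovery.** At termination $t=\tau$, so $B_t=0$. Comparing (5) with (6),
$$(\mu_\tau-qZ)Z+\eta c^2\|\mathbf h\|_2^2\le\sum_j|e_jh_j|. \tag{10}$$
We bound the sum in three parts.

- The indices outside $\mathcal S_0$ contribute at most $\zeta\gamma\tau Z\le(\mu_\tau-qZ)Z$, since $\mu_\tau-qZ>\mu_\tau/2\ge\eta\gamma\tau/2$.
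- Each $j\in\mathcal S_0\cap\mathcal A$ took part in the last OLS fit, so $z_j=g_j=e_j=0$.
- Each $j\in\mathcal S_0\setminus\mathcal A$ has $|h_j|\ge a_*-\tau\ge\eta\tau$, so $|e_jh_j|\le\zeta\gamma h_j^2/\eta\le\eta c^2h_j^2/10$.

Thus (10) gives $\|\mathbf h\|_2^2\le\|\mathbf h\|_2^2/10$, and $\mathbf b=\boldsymbol\beta^*$. Since $a_*>\tau$, the active set is $\mathcal S_0$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Let $\mathbf P$ be the projection onto the span of $\mathbf X_{\mathcal S_0}$. Then $z_j(\boldsymbol\beta^*)=n^{-1}\mathbf x_j^T(I_n-\mathbf P)\boldsymbol\varepsilon$ is a linear form in $\boldsymbol\varepsilon$ whose coefficients have squared norm at most $1/n$. For $j\in\mathcal S_0$, the form $\beta_j^*-\beta_{0j}$ has squared norm $[(\mathbf X_{\mathcal S_0}^T\mathbf X_{\mathcal S_0})^{-1}]_{jj}\le1/(nc^2)$.

By Condition 2 and a union bound, with probability at least $1-2\alpha$ we have $\|\mathbf z(\boldsymbol\beta^*)\|_\infty\le\lambda_\alpha$ and $a_*\ge\beta_{\min}-\delta_\alpha$. Proposition 2 with $\lambda=\lambda_\alpha$ proves the theorem.

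For the corollary, $\kappa_c\ge\rho s+2$ implies $\phi\ge1/M^*$. With $\alpha=p^{-1/k_0}$, we have $\lambda_\alpha/\lambda_0\to\sqrt{1+1/k_0}$ and $\limsup\delta_\alpha/\lambda_0\le c^{-1}\sqrt{2/k_0}$. The inequalities $M>M^*$ and $1/c^2<\tau/\lambda_0<M$ are strict. So for small $\eta$ and large $k_0$, the hypotheses of Theorem 1 hold for all large $p$. ∎

### A.4 Proof of Theorem 2

Reductions from sparse principal components to regression go back to Bresler et al. (2018), and Kelner et al. (2024) and Buhai et al. (2024) use negative spikes. To obtain exact constants, we hide the given variables among many independent ones, and then add one constant row to the design. By scaling, take $\sigma=1$.

**Step 1: construction.** Since $M<M^*$ and $c<1$, we can choose $\theta\in(0,1)$ and $M'>M$ such that
$$1-\theta>\frac{\rho c^2-1}{\rho-1},\qquad \nu:=(1-\theta)M'<1 .$$
The first inequality is equivalent to
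$$1-\theta(1-1/\rho)>c^2. \tag{11}$$
Choose $k_0>3$ such that $\sqrt{1-3/k_0}\ge(1+\nu)/2$ and $k_0(1-\nu)^2>54$. Put
$$a=M'\sqrt{2(\log p)/N},\qquad V=\{1-(1-\theta)a^2s\}^{-1}.$$
Then $a^2s\to0$ and $V\to1$.

Arrange the first $N$ observations of (2) in an $N\times d$ matrix. Split $\{1,\dots,p\}$ into $d$ blocks of size $J=p/d$. Independently for each $i$, place the $i$th observed column at a uniformly random position in block $i$. Fill all other positions with independent $N(\mathbf 0,I_N)$ columns.

Call the resulting matrix $\mathbf W$, and let $I$ be the set of positions of the observed columns. Draw $\tilde{\mathbf y}\sim N(\mathbf 0,VI_N)$ independently, and form
$$\tilde{\mathbf X}=\mathbf W+(1-\theta)a\,\tilde{\mathbf y}\mathbf 1_I^T. \tag{12}$$
Append the row $\sqrt N s^{-1/4}\mathbf 1^T$ to $\tilde{\mathbf X}$. Append to $\tilde{\mathbf y}$ the value $\sqrt N s^{3/4}a$ plus an independent standard normal variable. Rescale the columns to norm $\sqrt n$, and run the selector. None of this uses $S$.

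Until Step 5, assume the spiked hypothesis. Let $T\subset I$ be the positions of the columns in $S$, and let $\mathbf X^\circ$ be defined as in (12) with $\mathbf 1_T$ in place of $\mathbf 1_I$.

**Step 2: the extra shifts are invisible.** We show that the laws of $(\tilde{\mathbf X},\tilde{\mathbf y},T)$ and $(\mathbf X^\circ,\tilde{\mathbf y},T)$ are at total variation distance $o(1)$. The argument is a truncated second moment bound of the kind used by Ingster (1997).

Condition on $\tilde{\mathbf y}$, $T$, and the blocks that meet $T$. Under both laws the remaining blocks are independent. In $\mathbf X^\circ$ they are standard Gaussian. In $\tilde{\mathbf X}$, one uniformly placed column in each is shifted by a fixed vector of norm
$$\xi=(1-\theta)a\|\tilde{\mathbf y}\|_2=\{\nu+o_P(1)\}\sqrt{2\log p}.$$
The likelihood ratio of such a block is $\bar L=J^{-1}\sum_{i\le J}L(U_i)$, where $L(u)=\exp(\xi u-\xi^2/2)$ and the $U_i$ are independent standard normal under the unshifted law.

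Let $R=\sqrt{2\log J}$. With probability tending to one, $R-\xi\ge\frac13(1-\nu)\sqrt{2\log p}$. Truncating at $R$ gives
$$E|\bar L-1|\le2E[L(U_1)1\{U_1>R\}]+\big(J^{-1}E[L(U_1)^21\{U_1\le R\}]\big)^{1/2}.$$
The first expectation on the right is at most $e^{-(R-\xi)^2/2}$. The second is at most $L(R)=Je^{-(R-\xi)^2/2}$. Hence $E|\bar L-1|\le3p^{-(1-\nu)^2/18}$. The sum over at most $d=s^3$ blocks tends to zero by the choice of $k_0$.

**Step 3: the linear model holds exactly for $\mathbf X^\circ$.** Condition on $T$, and set
$$\tilde{\boldsymbol\varepsilon}=\tilde{\mathbf y}-a\mathbf X^\circ\mathbf 1_T=V^{-1}\tilde{\mathbf y}-a\mathbf W\mathbf 1_T .$$
The rows of $(\mathbf X^\circ,\tilde{\boldsymbol\varepsilon})$ are independent centered Gaussian vectors. The row covariance of $\mathbf W$ maps $\mathbf 1_T$ to $(1-\theta)\mathbf 1_T$. So each entry of $\tilde{\boldsymbol\varepsilon}$ has variance $V^{-1}+(1-\theta)a^2s=1$, and its covariance with the corresponding row of $\mathbf X^\circ$ is
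$$(1-\theta)a\mathbf 1_T-a(1-\theta)\mathbf 1_T=\mathbf 0 .$$
Thus $\tilde{\boldsymbol\varepsilon}$ is standard Gaussian and independent of $\mathbf X^\circ$. The appended observation follows the same model, with coefficient vector $a\mathbf 1_T$.

**Step 4: the robust spark.** The rows of $\mathbf X^\circ$ have covariance $\boldsymbol\Sigma=I_p-\theta's^{-1}\mathbf 1_T\mathbf 1_T^T$, where $\theta'=\theta-(1-\theta)^2a^2sV\to\theta$. Let $K=\lceil\rho s\rceil+1$.

The singular values of an $N\times K$ standard Gaussian matrix lie within $\sqrt K+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $u=2\sqrt{K\log p}=o(\sqrt N)$ and a union bound over supports. With probability tending to one, uniformly over unit vectors $\mathbf h$ with at most $K$ nonzero entries, the quadratic form of the augmented design divided by $N$ equals
$$\{1+o(1)\}\,\mathbf h^T\boldsymbol\Sigma\mathbf h+s^{-1/2}(\mathbf 1^T\mathbf h)^2. \tag{13}$$

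If $|\mathbf 1^T\mathbf h|>s^{1/4}$, then (13) is at least one. Otherwise let $\Lambda$ be a set of size $K$ containing the support of $\mathbf h$, and put $i=|\Lambda\cap T|$. The vector $\mathbf 1_{\Lambda\cap T}-(i/K)\mathbf 1_\Lambda$ has squared norm $i(1-i/K)$. This is at most $s(1-s/K)$, since $i\le s\le K/2$. Therefore
$$|\mathbf 1_T^T\mathbf h|\le\sqrt{s(1-s/K)}+s^{1/4},$$
and (13) is at least $1-\theta(1-1/\rho)-o(1)$. By (11), in both cases it exceeds $c^2$ by a fixed margin.

By (13), all column norms are $\{1+o(1)\}\sqrt n$. After rescaling we thus have $\kappa_c\ge K+1\ge\rho s+2$ and $\beta_{\min}=\{1+o(1)\}a\ge M\lambda_0$. The rescaling depends only on the design, so the errors remain independent of it. The instance therefore lies in $\mathcal C(\rho,c,M)$ with probability tending to one.

**Step 5: the test.** By Steps 2–4, under the spiked hypothesis the selector returns $T$ with probability tending to one. Let $\widehat S$ index the blocks met by its output. Declare a spike if $|\widehat S|=s$ and the mean of $s^{-1}(\mathbf 1_{\widehat S}^T\mathbf w)^2$ over the $N$ unused observations $\mathbf w$ is below $1-\theta/2$.

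When $|\widehat S|=s$, this mean is distributed as $\chi^2_N/N$ under the null. When $\widehat S=S$, it is distributed as $(1-\theta)\chi_N^2/N$ under the alternative. Both error probabilities tend to zero. ∎

## B Technical details for Conjecture 1

Let $L^{\le D}$ be the projection of the likelihood ratio in (2) onto polynomials of degree at most $D$, in $L_2$ of the null law. The formula of Bandeira et al. (2020) for the spiked Wishart model gives
$$\|L^{\le D}\|^2=\sum_{0\le k\le D/2}\binom{N+k-1}{k}\theta^{2k}s^{-2k}\,E|S\cap S'|^{2k},$$
where $S'$ is an independent copy of $S$.

We have $P(|S\cap S'|=u)\le\binom su(s/d)^u\le s^{-u}/u!$. For $k\ge1$, Dobiński's formula for the Bell numbers then yields
$$E|S\cap S'|^{2k}\le s^{-1}\sum_{u\ge1}u^{2k}/u!\le(e/s)(2k)^{2k}.$$
The binomial coefficient is at most $(2eN/k)^k$ for $k\le N$. So the $k$th term is at most $(e/s)(8eNk/s^2)^k$, and
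$$\|L^{\le D}\|^2\le1+e/s\qquad\text{whenever } D\le s^2/(8eN).$$
Thus, up to a degree of order $\sqrt s$, the mean of any polynomial differs between the two hypotheses by a vanishing fraction of its null standard deviation. This is evidence for Conjecture 1, not a proof of it.

## References

Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS* 2020.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT* 2020.

Bresler, G., Park, S. M. and Persu, M. (2018). Sparse PCA from sparse linear regression. *NeurIPS* 2018.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT* 2024.

Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory* **60**, 122–32.

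Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–66.

Fan, Y. and Lv, J. (2013). Asymptotic equivalence of regularization methods in thresholded parameter space. *J. Am. Statist. Assoc.* **108**, 1044–61.

Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. *Ann. Statist.* **47**, 3069–98.

Fu, L. and Fan, Y. (2014). Stable adaptive model selection. Manuscript, University of Southern California.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**, 47–69.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* **15**, 2723–72.

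Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT* 2024.

Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* **19**, 881–904.

Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference* **9**, 899–933.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* **45**, 2455–82.

Mazumder, R., Friedman, J. H. and Hastie, T. (2011). SparseNet: coordinate descent with nonconvex penalties. *J. Am. Statist. Assoc.* **106**, 1125–38.

Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

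Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields* **166**, 1175–94.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inf. Theory* **59**, 3434–47.

Wang, Z., Liu, H. and Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Statist.* **42**, 2164–201.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894–942.

Zhang, T. (2008). Adaptive forward-backward greedy algorithm for sparse learning with linear models. *NIPS* 2008.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT* 2014.

Zhao, T., Liu, H. and Zhang, T. (2018). Pathwise coordinate optimization for sparse learning: algorithm and theory. *Ann. Statist.* **46**, 180–218.
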